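\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}
\usepackage{cite}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mI}{\mathbf{m}_{\mathcal I}}
\newcommand{\mB}{\mathbf{m}_{\mathcal B}}
\newcommand{\bmI}{\bar{\mathbf m}_{\mathcal I}}
\newcommand{\bmB}{\bar{\mathbf m}_{\mathcal B}}

\title{\LARGE \bf
A Linear Stability Proof for Barometer-Aided Attitude Estimation\\ under Uniform Observability
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The attitude of an accelerating vehicle can be estimated from inertial, barometric and magnetic data by a Riccati observer that drives a complementary filter on $\SO$. Nyoba Tchonkeu, Berkane and Hamel derived the Almost Global Asymptotic Stability (AGAS) of this cascade from the theory of almost global input-to-state stability.
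This paper gives a short, self-contained proof of their theorem. The hypotheses are bounded continuous inputs, exact measurements, uniform observability, positive gains and a non-vertical magnetic field. The attitude error, including the forcing by the Riccati observer, is the exact image of a linear system in $\mathbb R^4$, and one variation-of-constants estimate yields every conclusion. The proof also identifies the exceptional set: for each initial Riccati error, it is a rotated copy of the set of half-turns.
\end{abstract}

\section{INTRODUCTION}
An accelerometer indicates the vertical only while the vehicle that carries it accelerates little. Complementary filters on $\SO$~\cite{Mahony2008} therefore need another source of tilt information during maneuvers. Nyoba Tchonkeu, Berkane and Hamel~\cite{Source} obtain it from a barometer. A Riccati observer estimates altitude, vertical velocity and tilt, and a complementary filter fuses that tilt with a magnetometer. Their main result, \cite[Th.~1]{Source}, restated in~\cite{Extended}, assumes uniform observability. It asserts that every error trajectory approaches zero error or the set of half-turns, that the latter set is unstable, and that zero error is almost globally asymptotically stable (AGAS).

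The difficulty lies in the interconnection, since a vanishing input could conceivably steer a set of positive measure towards a saddle of the filter. The proof in~\cite{Source} takes the phase portrait of the unforced filter from~\cite{Mahony2008,VanGoor2025}, obtains almost global input-to-state stability (ISS) from Angeli and Praly~\cite{AngeliPraly}, and ends with the cascade theorem of Angeli~\cite{Angeli2004}. Related observers are analyzed through almost global ISS in~\cite{Wang2021} and through \cite[Th.~6.1]{VanGoor2025} in~\cite{Melis2026}. The closest direct argument that we know is that of Bouazza \textit{et al.}~\cite[Th.~1]{Bouazza2026}, which treats the reduced attitude on the sphere. It combines a Lyapunov function, Barbalat's lemma and a comparison of two trajectories. That comparison relies on the undesired equilibrium repelling in all directions, which the saddles on $\SO$ do not.

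In this paper, we avoid the nonlinear analysis by observing that the \emph{forced} attitude error obeys a linear equation when it is represented by a quaternion of unconstrained length. This quaternion converges to a real number $\ell$, which is a nonzero linear function of its initial value. The attitude error tends to the identity if $\ell\neq0$ and to the half-turns if $\ell=0$, so almost global convergence comes down to the fact that a hyperplane has measure zero. The proof needs no ISS or cascade theorem, no invariance principle, no stable manifolds, and no classification or linearization of equilibria. It covers all of \cite[Th.~1]{Source} except a zero magnetometer gain or a vertical magnetic field. The wording of~\cite{Source} allows these two cases, but the statement is false in both (Section~\ref{sec:examples}).

The ingredients have a history. Berkane and Tayebi~\cite{Berkane2016} solved the \emph{unforced} filter explicitly, away from the half-turns, by means of the Rodrigues vector. Our linear equation extends theirs to the forced filter and to all of $\SO$. Up to scale and shift, its matrix is Davenport's matrix for attitude determination~\cite{Shuster1981}, and the same quaternion operator is related to the complementary filter in~\cite{Mitikiri2019}. It is classical that the gradient flow of a Rayleigh quotient is a normalized linear flow~\cite{Helmke1994}. Our main estimate is an elementary case of Levinson's asymptotic integration~\cite{Levinson1948}, and the final use of Fubini's theorem is as in~\cite{Bouazza2026}. The contribution is to combine these ideas into a proof for the cascade.

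\section{PRELIMINARY MATERIAL}
Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. For $u,w\in\mathbb R^3$ we write $u^\times w=u\times w$ and
\begin{equation}
\bar\pi_u w:=|u|^2w-(u^\top w)u=u\times(w\times u).
\label{eq:pi}
\end{equation}

A quaternion $\xi=\eta+\nu\in\mathbb R\oplus\mathbb R^3=\mathbb R^4$ has real part $\eta$ and vector part $\nu$. Juxtaposition denotes the quaternion product, for which $|\xi\xi'|=|\xi||\xi'|$ and
\begin{equation}
uw=-u^\top w+u\times w,\qquad u,w\in\mathbb R^3.
\label{eq:product}
\end{equation}
For $\xi\ne0$, the formula $\mathcal R(\xi)u:=\xi u\xi^{-1}$ defines a rotation, with
\begin{equation}
\tr\mathcal R(\xi)=4\eta^2/|\xi|^2-1.
\label{eq:trace}
\end{equation}
The map $\mathcal R$ is a smooth homomorphism onto $\SO$ that sends nonzero reals to $I_3$. On unit quaternions it is the usual double covering. With $\Lambda=\mathrm{diag}(1,-1,-1)$, the set of \emph{half-turns} is
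\[
\mathcal H:=\{U\Lambda U^\top\mid U\in\SO\}.
\]
It consists of the rotations of trace $-1$, that is, of the $\mathcal R(\xi)$ with $\eta=0$. Being a compact surface in $\SO$, it has measure zero and empty interior.

Let $A(t)\in\mathbb R^{n\times n}$ be continuous and bounded, with transition matrix $\Phi$. The pair $(A(t),C)$ is called \emph{uniformly observable} when, for some $\delta,\mu>0$ and every $t\ge0$,
\begin{equation}
W(t):=\frac1\delta\int_t^{t+\delta}\!\Phi^\top(s,t)C^\top C\,\Phi(s,t)\,ds\succeq\mu I_n .
\label{eq:UO}
\end{equation}
An equilibrium is \emph{AGAS} when it is Lyapunov stable and attracts all initial conditions outside a set of measure zero.

\section{PROBLEM DESCRIPTION}
We recall the setting of~\cite{Source}. The attitude $R\in\SO$ obeys $\dot R=R\boldsymbol\omega^\times$. The sensors deliver the angular velocity $\boldsymbol\omega$, the specific acceleration $\mathbf a$, the altitude $h$, and the magnetic field $\mB=R^\top\mI$, where $\mI$ is a known constant unit vector. As in the stability analysis of~\cite{Source}, the measurements are exact. In terms of the tilt $z=R^\top\mathbf e_3$ and the gravity constant $g$, the state $x=[\,h\ \ \dot h\ \ z^\top]^\top\in\mathbb R^5$ satisfies $\dot x=A(t)x+Bg$ and $h=Cx$, where
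\[
A=\begin{bmatrix}0&1&0\\0&0&\mathbf a^\top\\0&0&-\boldsymbol\omega^\times\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad
C^\top=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
The first stage is the Riccati observer
\begin{align}
\dot{\hat x}&=A\hat x+Bg+K(h-C\hat x),\quad K=PC^\top M^{-1},\label{eq:observer}\\
\dot P&=AP+PA^\top-PC^\top M^{-1}CP+Q,\label{eq:CRE}
\end{align}
with fixed $M>0$, $Q\succ0$ and $P(0)\succ0$. The last three entries $\hat z$ of $\hat x$ feed the second stage,
\begin{align}
\dot{\hat R}&=\hat R\boldsymbol\omega^\times-\sigma_R^\times\hat R,\qquad \hat R(0)\in\SO,\label{eq:filter}\\
\sigma_R&=k_z\,\mathbf e_3\times\hat R\hat z+k_m\,\bmI\times\hat R\bmB,\label{eq:sigma}
\end{align}
where $\bmI=\bar\pi_{\mathbf e_3}\mI$ and $\bmB=\bar\pi_{\hat z}\mB$. The errors $\tilde R=\hat RR^\top$ and $\tilde x=x-\hat x$ then satisfy
\begin{equation}
\dot{\tilde R}=-\sigma_R^\times\tilde R,\qquad \dot{\tilde x}=(A-KC)\tilde x .
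\label{eq:errors}
\end{equation}
Our aim is to determine the asymptotic behavior of~\eqref{eq:errors}, along a given motion of the vehicle, under the following conditions.

\begin{assumption}\label{as:UO}
The signals $\mathbf a$ and $\boldsymbol\omega$ are continuous and bounded, and $(A(t),C)$ is uniformly observable.
\end{assumption}

\begin{assumption}\label{as:heading}
The gains $k_z,k_m$ are positive, and $\mI$ is not parallel to $\mathbf e_3$.
\end{assumption}

\section{PROPOSED STABILITY ANALYSIS}
We treat the two stages in turn. The first is classical, and the new argument concerns the second.

\subsection{Tilt and Altitude Errors}
The next lemma is standard Kalman--Bucy theory~\cite{Kalman1960,Hamel2017}. We include its proof so that the analysis is self-contained.

\begin{lemma}\label{lem:riccati}
Under Assumption~\ref{as:UO}, $P(t)$ exists for all $t\geq0$, and there are $c,\alpha>0$ such that every solution satisfies
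\begin{equation}
|\tilde x(s)|\le c\,e^{-\alpha(s-t)}|\tilde x(t)|,\qquad s\ge t\ge0 .
\label{eq:GES}
\end{equation}
\end{lemma}

\begin{proof}
We bound $P$ and $S:=P^{-1}$ on the maximal interval where $P$ exists and is positive definite. If $\dot\lambda=-A^\top\lambda+C^\top u$, then~\eqref{eq:CRE} gives
\begin{align}
\tfrac{d}{ds}\big(\lambda^\top P\lambda\big)&=\lambda^\top Q\lambda+2uCP\lambda-(CP\lambda)^2/M\notag\\
&\le\lambda^\top Q\lambda+Mu^2.\label{eq:dual}
\end{align}
Fix a time $t$ and a unit vector $d$, and let $\tau=\max\{0,t-\delta\}$. If $t\le\delta$, take $u=0$ and $\lambda(s)=\Phi^\top(t,s)d$. Otherwise take
\begin{align*}
u(s)&=C\Phi(s,\tau)\,(\delta W(\tau))^{-1}\Phi^\top(t,\tau)d,\\
\lambda(s)&=\textstyle\int_\tau^s\Phi^\top(\rho,s)C^\top u(\rho)\,d\rho .
\end{align*}
In both cases $\lambda(t)=d$. By~\eqref{eq:UO} and the boundedness of $A$, both $u$ and $\lambda$ are bounded on $[\tau,t]$ independently of $t$ and $d$. Since $\tau=0$ or $\lambda(\tau)=0$, integrating~\eqref{eq:dual} over $[\tau,t]$ gives $P(t)\preceq\bar pI_5$ for a constant $\bar p$.

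Next, $\dot S=-SA-A^\top S+C^\top C/M-SQS$. With $\kappa=\lambda_{\min}(Q)$, it follows that
\[
\tr\dot S\le2\|A\|\tr S+1/M-\kappa(\tr S)^2/5,
\]
so $\tr S$ is bounded. Hence $P$ stays in a compact set of positive definite matrices and exists for all time. Finally, $V=\tilde x^\top S\tilde x$ satisfies
\[
\dot V=-(C\tilde x)^2/M-\tilde x^\top SQS\tilde x\le-(\kappa/\bar p)V,
\]
which proves~\eqref{eq:GES}.
\end{proof}

Uniform observability can be checked by the excitation criterion of \cite[Lemma~1]{Source}, provided that uniform continuity is added to its hypotheses. Section~\ref{sec:examples} shows that continuity alone does not suffice. The criterion is not used in the proof of Theorem~\ref{th:main}. More general criteria can be found in~\cite{Morin2017,Berkane2026}.

\begin{lemma}\label{lem:PE}
Let $\mathbf a$ and $\boldsymbol\omega$ be continuous and bounded. Suppose that $a_{\mathcal I}:=R\mathbf a$ is uniformly continuous and that, for some $\delta,\bar\mu>0$ and all $t\ge0$,
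\begin{equation}
\frac1\delta\int_t^{t+\delta}a_{\mathcal I}(s)a_{\mathcal I}(s)^\top ds\succeq\bar\mu I_3 .
\label{eq:PE}
\end{equation}
Then Assumption~\ref{as:UO} holds.
\end{lemma}

\begin{proof}
Along a solution $\chi=[\,y\ \ \dot y\ \ \zeta^\top]^\top$ of $\dot\chi=A\chi$, the vector $\gamma=R\zeta$ is constant and $\ddot y=a_{\mathcal I}^\top\gamma$. If~\eqref{eq:UO} fails for every $\mu>0$, there are times $t_n$ and solutions with $|\chi_n(t_n)|=1$ whose shifted outputs $f_n(s)=y_n(t_n+s)$ tend to zero in $L^2[0,\delta]$. The functions $f_n,\dot f_n,\ddot f_n$ are uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem a subsequence converges in $C^2[0,\delta]$, necessarily to zero. This is impossible, because~\eqref{eq:PE} gives
\[
1=|\chi_n(t_n)|^2\le f_n(0)^2+\dot f_n(0)^2+\frac1{\delta\bar\mu}\int_0^\delta\ddot f_n^{\,2}\,ds .
\]
\end{proof}

\subsection{Attitude Error on $\SO$}
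We can now prove \cite[Th.~1]{Source}. The description of the exceptional set in item~(i) is an addition to that statement.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:UO} and~\ref{as:heading} hold, and set $\mathcal E_s=\{(I_3,0)\}$ and $\mathcal E_u=\mathcal H\times\{0\}$.
\begin{itemize}
\item[(i)] Every solution $(\tilde R,\tilde x)$ of~\eqref{eq:errors} converges to $\mathcal E_s\cup\mathcal E_u$. More precisely, for each $\tilde x(0)$ there is $R_*\in\SO$ such that the solution converges to $\mathcal E_u$ if $\tilde R(0)\in\mathcal HR_*$, and to $\mathcal E_s$ otherwise.
\item[(ii)] The set $\mathcal E_u$ is unstable.
\item[(iii)] The equilibrium $\mathcal E_s$ is AGAS.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a linear equation for $\tilde R$.}
Fix $\tilde x(0)$, let $\tilde z=z-\hat z$, and put
\begin{align*}
k_1&=k_z,& r_1&=\mathbf e_3,& b_1&=R\hat z=\mathbf e_3-R\tilde z,\\
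k_2&=k_m,& r_2&=\bar\pi_{r_1}\mI,& b_2&=R\bmB=\bar\pi_{b_1}\mI .
\end{align*}
Then $\sigma_R=\sum_ik_i\,r_i\times\tilde Rb_i$, and the signals $b_i(t)$ do not depend on $\tilde R$. Consider the linear quaternion equation
\begin{equation}
\dot\xi=-\frac12\sum_{i=1}^2k_i\big(r_i\,\xi\,b_i(t)+|r_i|^2\xi\big),
\label{eq:lift}
\end{equation}
with $\mathcal R(\xi(0))=\tilde R(0)$. By linearity, $\xi$ never vanishes. Since $r_i\xi b_i\xi^{-1}=r_i\,(\mathcal R(\xi)b_i)$, formula~\eqref{eq:product} shows that the vector part of $\dot\xi\xi^{-1}$ is $-\sigma/2$, where $\sigma=\sum_ik_i\,r_i\times\mathcal R(\xi)b_i$. For any constant $u\in\mathbb R^3$, the vector $w=\xi u\xi^{-1}$ therefore satisfies
\[
\dot w=(\dot\xi\xi^{-1})w-w(\dot\xi\xi^{-1})=-\sigma\times w .
\]
Thus $\mathcal R(\xi)$ solves the same initial value problem as $\tilde R$, and
\begin{equation}
\tilde R(t)=\mathcal R(\xi(t)),\qquad t\ge0 .
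\label{eq:projection}
\end{equation}

Write~\eqref{eq:lift} as $\dot\xi=-L\xi+\Delta(t)\xi$, where $-L\xi$ is its right-hand side with $b_i$ replaced by $r_i$, and $\Delta\xi=\frac12\sum_ik_ir_i\xi(r_i-b_i)$. For $r,\nu\in\mathbb R^3$, \eqref{eq:product} gives $r^2=-|r|^2$ and $r\nu r=|r|^2\nu-2(r^\top\nu)r$. In the coordinates $(\eta,\nu)$, this means that
\begin{equation}
L=\begin{bmatrix}0&0\\0&D\end{bmatrix},\qquad D=k_1\bar\pi_{r_1}+k_2\bar\pi_{r_2}.
\label{eq:L}
\end{equation}
Here $D\succ0$, because $\nu^\top D\nu=\sum_ik_i|r_i\times\nu|^2$ and $r_1,r_2$ are nonzero and orthogonal. Moreover $|r_i|\le1$, $|r_1-b_1|=|\tilde z|$, and $|r_2-b_2|\le(2+|\tilde z|)|\tilde z|$ by~\eqref{eq:pi}. Hence
\[
\|\Delta\|\le\varepsilon:=\tfrac12\big(k_z+k_m(2+|\tilde z|)\big)|\tilde z| .
\]
By Lemma~\ref{lem:riccati}, the quantity
\[
\theta(t):=\exp\Big(\int_t^\infty\varepsilon(s)\,ds\Big)-1
\]
is finite and tends to zero as $t\to\infty$. Also, $\theta(0)\to0$ as $\tilde x(0)\to0$.

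\emph{Step 2: the estimate.}
Let $s\ge t\ge0$. Since $L\succeq0$, every solution of~\eqref{eq:lift} satisfies $\frac{d}{ds}|\xi|^2\le2\varepsilon|\xi|^2$. Thus $|\xi(s)|\le\exp(\int_t^s\varepsilon)|\xi(t)|$, and $\xi$ is bounded. As $\|e^{-L\tau}\|\le1$ for $\tau\ge0$, variation of constants gives
\begin{align}
\big|\xi(s)-e^{-L(s-t)}\xi(t)\big|
&\le|\xi(t)|\int_t^s\varepsilon(\tau)\,e^{\int_t^\tau\varepsilon}\,d\tau\notag\\
&\le\theta(t)|\xi(t)| .\label{eq:key}
\end{align}
By~\eqref{eq:L}, $e^{-L(s-t)}\xi(t)\to\eta(t)$ as $s\to\infty$. All limit points of $\xi$ therefore lie within $\theta(t)|\xi(t)|$ of the real number $\eta(t)$, and this radius tends to zero as $t\to\infty$. Consequently $\xi$ converges to a real number $\ell$, and
\begin{equation}
|\ell-\eta(t)|\le\theta(t)|\xi(t)|,\qquad t\ge0 .
\label{eq:limit}
\end{equation}

\emph{Step 3: proof of (i).}
We know from Lemma~\ref{lem:riccati} that $\tilde x\to0$. If $\ell\ne0$, then $\tilde R\to\mathcal R(\ell)=I_3$. If $\ell=0$, then~\eqref{eq:limit} gives $|\eta|/|\xi|\le\theta\to0$, so $\tr\tilde R\to-1$ by~\eqref{eq:trace}, and $\tilde R$ approaches $\mathcal H$.

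The limit is linear in the initial value, so $\ell=\langle\xi_*,\xi(0)\rangle$ for some $\xi_*\in\mathbb R^4$. Choose $T$ with $\theta(T)<1$. By~\eqref{eq:limit}, the solution with $\xi(T)=1$ has $\ell\ne0$, whence $\xi_*\ne0$. Right multiplication by $\xi_*$ preserves orthogonality and sends $1$ to $\xi_*$, so it maps $\mathbb R^3=1^\perp$ onto $\xi_*^\perp$. Therefore $\ell=0$ exactly when $\tilde R(0)\in\mathcal HR_*$, where $R_*=\mathcal R(\xi_*)$.

\emph{Step 4: proof of (ii).}
If $\tilde x(0)=0$, then $\theta\equiv0$ and $\ell=\eta(0)$, so every $\tilde R(0)\notin\mathcal H$ leads to $\mathcal E_s$. Such initial conditions exist arbitrarily close to each point of $\mathcal E_u$, while $\mathcal E_s$ is at a positive distance from $\mathcal E_u$.

\emph{Step 5: proof of (iii).}
By continuous dependence, the initial conditions for which $\tr\tilde R(n)\to-1$ along the integers form a Borel set. By~(i), all other initial conditions are attracted to $\mathcal E_s$, and the section of this set at each $\tilde x(0)$ is the null set $\mathcal HR_*$. By Fubini's theorem it has measure zero.

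For stability, let $\tilde R(0)$ be close to $I_3$, and choose $\xi(0)$ of unit length and close to $1$. Since $e^{-Ls}$ fixes $1$, \eqref{eq:key} gives
\[
|\xi(s)-1|\le|\xi(0)-1|+\theta(0),\qquad s\ge0 .
\]
The right-hand side tends to zero as $(\tilde R(0),\tilde x(0))\to(I_3,0)$. Together with~\eqref{eq:projection} and~\eqref{eq:GES}, this is Lyapunov stability.
\end{proof}

The proof applies from any initial time. Because the constants in~\eqref{eq:GES} do not depend on that time, the stability of $\mathcal E_s$ is uniform.

\subsection{Stationary Points of the Error System}
In~\cite{Source}, $\mathcal E_u$ is called a set of equilibria. It is invariant, but only some of its points are stationary. For $\tilde x=0$ we have $\tilde R(t)=\mathcal R(e^{-Lt}\xi(0))$, which is constant exactly when $\xi(0)$ is an eigenvector of $L$. The stationary points of $\mathcal E_u$ are thus the half-turns about eigenvectors of $D$, and Step~4 shows that each is unstable. The eigenvalues of $D$ are $k_z$, $k_m|\bmI|^2$ and their sum. When the first two coincide, the stationary points are not all isolated, a case that needed no separate treatment above.

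Under Assumptions~\ref{as:UO} and~\ref{as:heading}, convergence to $\mathcal E_s\cup\mathcal E_u$ still holds if $\mathcal E_u$ is read as this smaller set. Indeed, put $q=\xi/|\xi|$, $f=\langle q,Lq\rangle\ge0$ and $w=Lq-fq$. Then $|\dot q+w|\le\varepsilon$, so
\[
\dot f=2\langle w,\dot q\rangle\le-|w|^2+\varepsilon^2 .
\]
Hence $w$ is square integrable. Its derivative is bounded, so $w\to0$, and by compactness $q$ approaches the set of unit eigenvectors of $L$.

\section{EXAMPLES}\label{sec:examples}
Two explicit examples account for the differences between our hypotheses and the wording of~\cite{Source}.

\emph{Loss of heading.} The design in~\cite{Source} requires $k_z>0$ but only $k_m\ge0$, and it does not exclude a vertical $\mI$. If $k_m=0$ or $\mI$ is vertical, then $\sigma_R=k_z\,\mathbf e_3\times\tilde R\mathbf e_3$ whenever $\tilde x=0$. Every rotation about $\mathbf e_3$ is then stationary. A quarter-turn about $\mathbf e_3$ never approaches $\mathcal E_s\cup\mathcal E_u$, and stationary points accumulate at $\mathcal E_s$. Within the range of gains allowed in~\cite{Source}, Assumption~\ref{as:heading} is therefore necessary for the theorem.

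\emph{Excitation without observability.} Take $R\equiv I_3$, $\boldsymbol\omega\equiv0$ and
\[
\mathbf a(t)=\begin{bmatrix}\cos t^2&\sin t^2&-g\end{bmatrix}^\top,
\]
which is smooth and bounded. The matrix $\int_t^{t+1}\mathbf a\mathbf a^\top ds$ is positive definite for every $t$, since the entries of $\mathbf a$ are linearly independent on every interval. It is continuous in $t$ and tends to $\mathrm{diag}(\frac12,\frac12,g^2)$, so~\eqref{eq:PE} holds. Now start $\dot\chi=A\chi$ at a time $t>0$ from $[\,0\ \ 0\ \ \mathbf e_1^\top]^\top$. Integration by parts shows that the output satisfies
\[
|\dot y(s)|=\Big|\int_t^s\cos\tau^2\,d\tau\Big|\le\frac1t,\qquad s\ge t .
\]
Thus $\lambda_{\min}(W(t))\le\delta^2/t^2$ for every $\delta>0$, and~\eqref{eq:UO} fails. Uniform continuity cannot simply be dropped from Lemma~\ref{lem:PE}. This does not affect Theorem~\ref{th:main}, which, like \cite[Th.~1]{Source}, assumes uniform observability itself.

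\section{CONCLUSION}
We gave an elementary proof of the stability theorem of~\cite{Source}, for exact measurements and under Assumptions~\ref{as:UO} and~\ref{as:heading}. Once the forced attitude error is written as the linear system~\eqref{eq:lift}, the single estimate~\eqref{eq:key} gives convergence, instability of the half-turns, stability of zero error, and the exceptional set. The argument uses the fact that the first stage does not depend on the attitude estimate. It therefore does not cover designs that feed this estimate back, such as the usual estimation of a gyroscope bias.

\end{document}
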